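# A Short Proof of the Residual Bounds for Residual-Controlled Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Douglas–Rachford layer applies a different operator at each iteration, so stationary residual bounds do not cover it. Liu and Hu (2026) obtain finite-step bounds for such a layer by assuming a bounded trajectory and estimating its deviation from a limiting operator. We give a shorter proof of their theorem. Each step is compared with an explicit fixed point of the operator used at that step. The residual and the displacement from a fixed point of the limiting operator then satisfy the same quadratic inequality, and a single elementary lemma controls both. The only outside fact required is the variational characterization of a Euclidean projection. The proof covers every summable envelope, makes no boundedness assumption, and replaces the $\ell^1$ tail in the terminal bound by an $\ell^2$ tail.

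## 1 Introduction

Unrolled optimization layers stop after a prescribed number of iterations. Their guarantees must therefore concern the last iterate, and must hold for whichever admissible parameters a learned controller selects.

We consider the residual-controlled Douglas–Rachford splitting (RCDRS) layer of Liu and Hu (2026) for conic linear programs (CLPs). Its controller chooses a relaxation $\alpha_k$ and an objective drive $\beta_k$ inside a summable envelope around a base action. The main theorem of that work, Theorem 5.3, bounds the best and terminal fixed-point residuals of the rollout.

The existing proofs of such bounds regard the rollout as stationary Douglas–Rachford splitting (DRS) with additive errors. This requires a bound on the iterates, an estimate of the errors, a perturbed descent inequality, and a separate argument for the growth of the residual.

We instead keep every step exact. Changing $\beta$ translates the residual map by a known vector and moves a fixed point along a known ray. Both effects can be absorbed by completing the same square, and no bound on the iterates is needed.

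This paper makes three contributions:

- We prove the theorem of Liu and Hu in full from one formula for the residual map and one lemma applied twice.
- We obtain a stronger statement from the same argument, with no boundedness hypothesis and with squared errors in the terminal bound.
- We show that the argument also gives convergence when the deviations of $\beta_k$ are only square-summable and $\alpha_k$ has no decaying envelope.

## 2 Related Work

### 2.1 Inexact fixed-point iterations

Liang, Fadili, and Peyré (2016a) derive residual rates for inexact averaged iterations and treat changing parameters as errors. They apply this to DRS in (2016b, Theorem 3.1), where convergence follows from an $\ell^1$ condition on the step-size deviations. Liu and Hu (2026) take the same perturbative view.

The closest earlier argument is that of Davis and Yin (2016, Theorem 1, Part 5). They complete a square to show that an additive error raises the squared residual by at most a multiple of the squared error. Our inequality (8) is their estimate in the present setting. Their theorem, combined with the perturbation lemmas of Liu and Hu, already gives a squared residual of $o(1/N)$ for bounded rollouts under a polynomial envelope, so we do not claim the improved exponent as new. For the distance to a fixed point, they use a second argument based on bounded iterates. We show that this second argument can be dropped.

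| Task | Liu and Hu | Route through Davis and Yin | This paper |
|---|---|---|---|
| Bound on the iterates | assumed | needed | not used |
| Size of $T_kv^k-T_\infty v^k$ | Lipschitz and summability lemmas | needed as an input | read off from (7) |
| Growth of the residual | triangle inequality | completed square | Lemma A.1 |
| Descent of the distance | averaged descent, then error expansion | expansion with three error terms | Lemma A.1 again |

The final passage from the best to the last iterate is standard, and we use the same half-window as Liu and Hu.

### 2.2 Parameter-dependent fixed points

The dependence of DRS fixed points on the step size is known; see Atenas et al. (2025, equation (4) and Theorem 3.5). Lorenz and Tran-Dinh (2018), Atenas et al. (2025), and Lin, Goulart, and Furieri (2026) study schemes that rescale the state when the step size changes, under summability conditions on those changes. RCDRS does not rescale its state. We use the moving fixed point only as a test point and measure distance to a stationary one.

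Our residual formula is the partial-inverse form of DRS (Spingarn 1983; Eckstein and Bertsekas 1992). Charging only the squared offset of a comparison point is familiar from worst-case analyses of online gradient descent (Cesa-Bianchi, Long, and Warmuth 1996). The contribution here is to combine these ideas so that the two halves of the rate proof become one estimate.

## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the controlled rollout

Consider minimizing $c^\top x$ over $\mathcal A\cap\mathcal K$, where $\mathcal A=\{x\in\mathbb R^n:Ax=b\}$ is nonempty and $\mathcal K$ is a closed convex cone. Norms are Euclidean, and $\bar c:=c/(\|c\|+\varepsilon_c)$ with $\varepsilon_c>0$.

We split every state as $v=z+u$ with $z=\operatorname{Proj}_{\mathcal K}(v)$, and likewise $v'=z'+u'$ and $v^\star=z^\star+u^\star$. The projection is characterized by

$$
z=\operatorname{Proj}_{\mathcal K}(z+u)\iff z\in\mathcal K\ \text{ and }\ \langle u,x-z\rangle\le0\ \text{ for all }x\in\mathcal K \tag{1}
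$$

(Bauschke and Combettes 2017, Theorem 3.16). An action $(\alpha,\beta)$ is admissible when $0<\alpha<2$ and $\beta>0$. It defines the block

$$
T_{\alpha,\beta}:=I-\alpha G_\beta,\qquad G_\beta v:=z-\operatorname{Proj}_{\mathcal A}(z-u-\beta\bar c). \tag{2}
$$

This is the operator $I+\alpha(J_{f_\beta}R_g-J_g)$ of Liu and Hu, with the proximal maps of $f_\beta=\beta\bar c^\top(\cdot)+\mathbb I_{\mathcal A}$ and $g=\mathbb I_{\mathcal K}$ written as projections.

Given admissible actions $(\alpha_k,\beta_k)$ and an admissible base action $(\bar\alpha,\bar\beta)$, set

$$
T_k:=T_{\alpha_k,\beta_k},\qquad T_\infty:=T_{\bar\alpha,\bar\beta},\qquad v^{k+1}:=T_kv^k,\qquad r^k:=v^k-T_\infty v^k .
$$

The safeguarded envelope is the condition

$$
|\alpha_k-\bar\alpha|\le s_\alpha\delta_k,\qquad |\log(\beta_k/\bar\beta)|\le\delta_k,\qquad \sum_{k\ge0}\delta_k<\infty, \tag{3}
$$

where $s_\alpha>0$. It keeps all $\alpha_k$ in a compact subinterval of $(0,2)$. The polynomial envelope is the case $\delta_k=\delta_0/(1+(k/k_0)^p)$ with $k_0>0$ and $p>1$.

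### 3.2 Problem statement

Theorem 5.3 of Liu and Hu assumes (3), $\operatorname{Fix}(T_\infty)\ne\emptyset$, and boundedness of $\{v^k\}$. It provides summable nonnegative sequences $\{\epsilon_k\}$ and $\{\xi_k\}$, with $\|T_kv^k-T_\infty v^k\|\le\epsilon_k=O(\delta_k)$, such that

$$
\min_{0\le k<N}\|r^k\|^2\le\frac{D_\infty}{c_\infty N},\qquad
\|r^N\|\le\sqrt{\frac{2D_\infty}{c_\infty N}}+2\sum_{k=\lfloor N/2\rfloor}^\infty\epsilon_k \tag{4}
$$

for all $N\ge1$ and $v^\star\in\operatorname{Fix}(T_\infty)$. The constants are

$$
c_\infty:=\frac{2-\bar\alpha}{\bar\alpha},\qquad D_\infty:=\|v^0-v^\star\|^2+\sum_{k\ge0}\xi_k .
$$

Under the polynomial envelope, it follows that $\|r^N\|=O(N^{-1/2}+N^{1-p})$, and hence $\|r^N\|^2=O(1/N)$ for $p\ge3/2$. Our goal is to derive all of these conclusions from (1)–(3).

## 4 Methodology

### 4.1 Explicit residual map

Let $P$ be the orthogonal projector onto $\ker A$, let $Q:=I-P$, and fix $a\in\mathcal A$. Since $\operatorname{Proj}_{\mathcal A}(y)=Py+Qa$, definition (2) becomes

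$$
G_\beta v=Q(z-a)+P(u+\beta\bar c). \tag{5}
$$

The two summands are orthogonal, and $\beta$ enters only through an additive constant. Every property of the block that we need follows from (1) and (5).

### 4.2 One inequality for two sequences

The proof rests on the relation

$$
\|y-y^+\|^2\le\alpha\,\langle y-y^+,\;y-w\rangle \tag{6}
$$

between a vector $y$, its successor $y^+$, and an offset $w$. For $0<\alpha<2$, it allows the squared norm to grow by at most a multiple of $\|w\|^2$, however large $y$ is. We verify (6) first for $y=r^k$ and then for $y=v^k-v^\star$.

## 5 Theoretical Analysis

We describe a single block, then the rollout, and finally the terminal readout. The proofs are in Appendix A. The main theorem depends only on Propositions 5.1 and 5.2.

### 5.1 Fixed-block structure

**Proposition 5.1 (Structure of a block).** *Let $\beta>0$.*

1. *For all $v,v'$, we have $\|G_\beta v-G_\beta v'\|^2\le\langle G_\beta v-G_\beta v',\,v-v'\rangle$.*
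2. *Let $v^\star\in\operatorname{Fix}(T_\infty)$ and $w:=(\beta/\bar\beta-1)u^\star$. Then $G_\beta v=G_{\bar\beta}v-Pw$ for all $v$, and $G_\beta(v^\star+w)=0$.*

Thus the single vector $w$ records both the shift of the residual map and the shift of a fixed point.

### 5.2 Safeguarded rollout

For $v^\star\in\operatorname{Fix}(T_\infty)$, write

$$
d^k:=v^k-v^{k+1},\qquad w^k:=(\beta_k/\bar\beta-1)u^\star,\qquad \gamma_k:=\frac{2-\alpha_k}{\alpha_k}.
$$

Since $d^k=\alpha_kG_{\beta_k}v^k$ and $r^k=\bar\alpha G_{\bar\beta}v^k$, Proposition 5.1(2) gives

$$
d^k=\frac{\alpha_k}{\bar\alpha}\bigl(r^k-\bar\alpha Pw^k\bigr). \tag{7}
$$

**Proposition 5.2 (One-step bounds).** *For arbitrary admissible actions, every $v^\star\in\operatorname{Fix}(T_\infty)$, and every $k\ge0$,*

$$
\|r^{k+1}\|^2-\|r^k\|^2\le\bar\alpha^2\|w^k\|^2/\gamma_k, \tag{8}
$$

$$
\|v^{k+1}-v^\star\|^2-\|v^k-v^\star\|^2\le2\|w^k\|\|d^k\|-\gamma_k\|d^k\|^2. \tag{9}
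$$

Neither right-hand side contains $\|v^k-v^\star\|$. This is why the bounds can be summed with no prior control of the trajectory.

**Theorem 5.3 (Residual bounds without a boundedness hypothesis).** *Assume (3) and $\operatorname{Fix}(T_\infty)\neq\emptyset$. There are nonnegative sequences $\epsilon_k=O(\delta_k)$ and $\xi_k=O(\delta_k)$ such that $\|T_kv^k-T_\infty v^k\|\le\epsilon_k$ and, for all $N\ge1$ and $v^\star\in\operatorname{Fix}(T_\infty)$,*

$$
\min_{0\le k<N}\|r^k\|^2\le\frac{D_\infty}{c_\infty N},\qquad
\|r^N\|^2\le\frac{2D_\infty}{c_\infty N}+\sum_{k=\lfloor N/2\rfloor}^{N-1}\epsilon_k^2 . \tag{10}
$$

*In particular, (4) holds. The trajectory is bounded, and the polynomial envelope gives $\|r^N\|^2=O(1/N)$ for every $p>1$.*

The range $p>1$ includes the value $p=1.2$ used in the experiments of Liu and Hu. The one-step bounds also apply under a weaker safeguard.

**Corollary 5.4 (Square-summable objective drive).** *Assume $\operatorname{Fix}(T_\infty)\ne\emptyset$. In place of (3), suppose that all $\alpha_k$ lie in a compact subinterval of $(0,2)$ and that $\sum_k(\beta_k-\bar\beta)^2<\infty$. Then $v^k$ converges to a fixed point of $T_\infty$, and*

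$$
\|r^N\|^2=O\Bigl(\frac1N+\sum_{k=\lfloor N/2\rfloor}^{N-1}(\beta_k-\bar\beta)^2\Bigr).
$$

### 5.3 Terminal primal–dual readout

For completeness, we also recover the readout theorem of Liu and Hu (2026, Theorem 5.4). For a terminal state $v=z+u$ whose last objective drive was $\beta$, their readout is

$$
\kappa:=\frac{\beta}{\|c\|+\varepsilon_c},\qquad s:=-u/\kappa,\qquad \lambda:=(AA^\top)^\dagger A(c-s).
$$

**Proposition 5.5 (Readout consistency).** *Every readout has $s$ in the dual cone $\mathcal K^\ast$ and satisfies $\langle z,s\rangle=0$. If a sequence of readouts for one CLP satisfies $Az_j\to b$ and $A^\top\lambda_j+s_j\to c$, then all of its cluster points are primal–dual optimal.*

No separate hypothesis on the duality gap is required.

## 6 Conclusion and Limitation

The residual bounds for safeguarded RCDRS follow from the formula (5) and two uses of the inequality (6). This route needs neither a bound on the trajectory nor a Lipschitz estimate in the parameters. It does rely on the linear objective and the affine constraint, which make a change of $\beta$ a pure translation of the residual map. Like the original theorem, it assumes that a fixed point exists. It gives no convergence guarantee for an unrestricted objective drive or for the gradient-driven dispatch variant of RCDRS.

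## A Proofs and Auxiliary Results

Sections A.1 and A.2 contain the entire proof of the main theorem. Section A.3 treats the two additional statements.

### A.1 Fixed admissible blocks

**Proof of Proposition 5.1.** Put $\Delta z:=z-z'$, $\Delta u:=u-u'$, and $\Delta G:=G_\beta v-G_\beta v'$. Adding the inequalities $\langle u,z'-z\rangle\le0$ and $\langle u',z-z'\rangle\le0$ from (1) gives $\langle\Delta z,\Delta u\rangle\ge0$. By (5),

$$
\langle\Delta G,\;v-v'-\Delta G\rangle=\langle Q\Delta z+P\Delta u,\;P\Delta z+Q\Delta u\rangle=\langle\Delta z,\Delta u\rangle\ge0,
$$

which is part 1.

For part 2, we have $G_{\bar\beta}v^\star=0$, so both orthogonal summands in (5) vanish:

$$
Q(z^\star-a)=0,\qquad P(u^\star+\bar\beta\bar c)=0.
$$

Hence $G_\beta v-G_{\bar\beta}v=(\beta-\bar\beta)P\bar c=-Pw$. With $t:=\beta/\bar\beta>0$, the point $v^\star+w=z^\star+tu^\star$ projects to $z^\star$ by (1). Therefore

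$$
G_\beta(v^\star+w)=Q(z^\star-a)+tP(u^\star+\bar\beta\bar c)=0.\qquad\square
$$

### A.2 Time-varying rollouts

We first record what (6) implies.

**Lemma A.1 (Completing the square).** *Let $0<\alpha<2$ and $\gamma:=(2-\alpha)/\alpha$. If (6) holds and $d:=y-y^+$, then*

$$
\|y^+\|^2-\|y\|^2\le2\|w\|\|d\|-\gamma\|d\|^2\le\|w\|^2/\gamma .
$$

**Proof.** The left side equals $\|d\|^2-2\langle d,y-w\rangle-2\langle d,w\rangle$, so the first inequality follows from (6) and Cauchy–Schwarz. The second is equivalent to $(\|w\|-\gamma\|d\|)^2\ge0$. $\square$

Both one-step bounds are instances of this lemma.

**Proof of Proposition 5.2.** Apply Proposition 5.1(1) to $G_{\bar\beta}$ at $v^k$ and $v^{k+1}$, multiply by $\bar\alpha^2$, and substitute (7):

$$
\|r^k-r^{k+1}\|^2\le\alpha_k\langle r^k-r^{k+1},\;r^k-\bar\alpha Pw^k\rangle .
$$

This is (6) for $y=r^k$ with offset $\bar\alpha Pw^k$. Since $\|Pw^k\|\le\|w^k\|$, Lemma A.1 gives (8).

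Next apply Proposition 5.1(1) to $G_{\beta_k}$ at $v^k$ and at its zero $v^\star+w^k$, and multiply by $\alpha_k^2$:

$$
\|v^k-v^{k+1}\|^2\le\alpha_k\langle v^k-v^{k+1},\;v^k-v^\star-w^k\rangle .
$$

This is (6) for $y=v^k-v^\star$ with offset $w^k$. Lemma A.1 gives (9). $\square$

It remains to sum these bounds under the envelope.

**Proof of Theorem 5.3.** Take $v^\star$ to be a point of the closed set $\operatorname{Fix}(T_\infty)$ nearest to $v^0$. Once $\{\xi_k\}$ is chosen, any other fixed point can only increase $D_\infty$. By (3), $\inf_k\gamma_k>0$, and each of $\alpha_k-\bar\alpha$, $\gamma_k-c_\infty$, and $\|w^k\|$ is $O(\delta_k)$.

Summing (8) shows that $\{r^k\}$ is bounded. By (7), $\{d^k\}$ is then bounded, and

$$
T_\infty v^k-T_kv^k=d^k-r^k=(\alpha_k/\bar\alpha-1)r^k-\alpha_kPw^k=O(\delta_k).
$$

Consequently, both

$$
\epsilon_k:=\max\Bigl\{\|d^k-r^k\|,\ \frac{\bar\alpha\|w^k\|}{\sqrt{\gamma_k}}\Bigr\}
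\quad\text{and}\quad
\xi_k:=\bigl|c_\infty\|r^k\|^2-\gamma_k\|d^k\|^2\bigr|+2\|w^k\|\|d^k\|
$$

are $O(\delta_k)$. The right side of (8) is at most $\epsilon_k^2$, and that of (9) is at most $\xi_k-c_\infty\|r^k\|^2$. Summing (9) therefore gives

$$
\|v^N-v^\star\|^2+c_\infty\sum_{k=0}^{N-1}\|r^k\|^2\le D_\infty .
$$

This proves that the trajectory is bounded and gives the first bound in (10). It also shows that one of the $\lceil N/2\rceil$ indices $j$ with $\lfloor N/2\rfloor\le j<N$ satisfies $\|r^j\|^2\le2D_\infty/(c_\infty N)$. Summing (8) from $j$ to $N-1$ gives the second bound.

Taking square roots in that bound yields (4). For the polynomial envelope, the sum in (10) has at most $N$ terms, each $O(N^{-2p})$, so it is $O(1/N)$. $\square$

### A.3 Weaker safeguards and the terminal readout

**Proof of Corollary 5.4.** Let $\gamma:=\inf_k\gamma_k>0$. For any fixed point $v^\star$, inequality (9) and Young's inequality give

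$$
\|v^{k+1}-v^\star\|^2+\frac\gamma2\|d^k\|^2\le\|v^k-v^\star\|^2+\frac2\gamma\|w^k\|^2 . \tag{11}
$$

Since $\sum_k\|w^k\|^2<\infty$, the trajectory is bounded and $\sum_k\|d^k\|^2<\infty$. By (7) and $\inf_k\alpha_k>0$, the sum $S:=\sum_k\|r^k\|^2$ is finite. Choose $j$ with $\lfloor N/2\rfloor\le j<N$ and $\|r^j\|^2\le2S/N$. Summing (8) from $j$ to $N-1$ gives the stated rate.

Because $r^k\to0$, any cluster point $\hat v$ of the trajectory is a fixed point of $T_\infty$. Applying (11) with $v^\star=\hat v$ gives a constant $C$ such that

$$
\sup_{i\ge k}\|v^i-\hat v\|^2\le\|v^k-\hat v\|^2+C\sum_{i\ge k}(\beta_i-\bar\beta)^2 .
$$

Letting $k\to\infty$ along a subsequence converging to $\hat v$ proves that $v^k\to\hat v$. $\square$

**Proof of Proposition 5.5.** As in Liu and Hu, taking $x=0$ and $x=2z$ in (1) gives $\langle u,z\rangle=0$, and then $\langle u,x\rangle\le0$ for all $x\in\mathcal K$. Thus $z\in\mathcal K$, $s\in\mathcal K^\ast$, and $\langle z,s\rangle=0$.

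These conditions pass to any cluster point $(z,\lambda,s)$, which also satisfies $Az=b$ and $A^\top\lambda+s=c$. It is therefore primal and dual feasible, with $c^\top z-b^\top\lambda=\langle s,z\rangle=0$. Weak duality gives optimality. $\square$
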